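\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\loo}{\widehat{\mathcal{C}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sq}{\hat{s}_{\textup{QCV}}}
\newcommand{\scv}{\hat{\sigma}_{\textup{CV}}}
\newcommand{\sml}{\hat{\sigma}_{\textup{ML}}}

\title{Calibrating Gaussian Process Interpolation for Every Function:\\
Minimax Optimality of Leave-One-Out Cross-Validation for Arbitrary Kernels}
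\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The credible intervals of a Gaussian process (GP) are usually calibrated by estimating a scale parameter. For the Brownian motion prior, maximum likelihood, cross-validation and interior cross-validation give intervals of the correct order up to smoothness $1$, $3/2$ and $2$ of the true function. We determine the limits of scale estimation for every kernel on random designs. Let $\rho_N$ be the root mean square posterior correlation between two new inputs after $N$ observations. A quantile of the standardised leave-one-out residuals attains nominal coverage over the domain, given the data, with error $O(\rho_N+N^{-1/2})$ for \emph{every} measurable function, up to an arbitrarily small fixed tolerance in relative width. No scale estimator attains a better order, even if the function is drawn from the prior. Misspecification therefore costs at most a constant factor. We also prove an exponential inequality of Dvoretzky--Kiefer--Wolfowitz type for leave-one-out residuals, again with no assumption on the function. It shows that calibration survives arbitrary data-driven selection among super-polynomially many Mat\'ern kernels. For the Gaussian kernel, calibration is impossible in dimension one and holds at almost all sample sizes in every higher dimension.
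\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian process (GP) interpolation predicts an unknown function $f$ by a posterior mean $m_N$ and attaches to the prediction a posterior variance $k_N$. In computer experiments and probabilistic numerics, this variance is often the reason for using a GP at all. Yet it is computed without looking at the values of $f$. To say anything about the actual error, it has to be adjusted to the data.

\subsection{Scale parameter estimation}

The simplest adjustment multiplies the kernel by an estimate $\hat\sigma^2$, which gives the credible interval
\begin{equation}\label{eq:interval}
 m_N(x)\pm\alpha\hat\sigma\sqrt{k_N(x)} .
\end{equation}
\citet{Naslidnyk2025} asked for which functions such intervals are calibrated. For the Brownian motion kernel they found a hierarchy. Maximum likelihood (ML) adapts to the smoothness of $f$ up to $1$, and leave-one-out cross-validation (CV) up to $3/2$. Their interior cross-validation (ICV), which drops the two boundary residuals, adapts up to $2$.

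Their proofs show that CV saturates because a few residuals dominate an average. This raises three questions. If the influence of every residual is bounded, is there any limit to adaptation? For which kernels can a single scale parameter calibrate the intervals? How much is lost when $f$ is not a sample from the prior?

\subsection{Contributions}

We answer these questions for inputs drawn independently from a distribution $\mu$ on an arbitrary space. Calibration is measured by the $\mu$-fraction of the domain on which the fitted interval contains $f$. The relevant property of the kernel turns out to be a single number, the root mean square posterior correlation $\rho_N$.

\begin{enumerate}
\item \emph{The minimax calibration error.} A quantile version of CV has calibration error $O(\rho_N+N^{-1/2})$ for every function (Theorem~\ref{thm:upper}). Every scale estimator has error at least of this order in the well-specified model (Theorem~\ref{thm:lower}). Both bounds hold for every $N$, with constants independent of the kernel, the domain and $\mu$.

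\item \emph{An exponential inequality.} The distribution of the leave-one-out residuals matches that of the true standardised error, outside an event of exponentially small probability (Theorem~\ref{thm:dkw}). Hence Mat\'ern length-scales and smoothness may be fitted to the same data by any method, to a total precision of $o(\sqrt{N/\log N})$ bits, without losing calibration (Corollary~\ref{cor:selection}).

\item \emph{Which kernels can be calibrated.} The condition $\rho_N\to0$ is necessary and sufficient. It holds for Brownian and Mat\'ern kernels, and for all bounded kernels with a nugget. For the Gaussian kernel it fails in dimension one, and holds along a set of sample sizes of density one in higher dimensions (Theorem~\ref{thm:kernels}).
\end{enumerate}

Sections~\ref{sec:background} and~\ref{sec:setting} fix the notation and the setting. Section~\ref{sec:main} states the main results, and Section~\ref{sec:consequences} applies them to fitted kernels and to the ordinary CV and ML estimators. Section~\ref{sec:conclusion} discusses limitations. Proofs are in Section~\ref{sec:proofs}.

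\subsection{Related work}

\paragraph{Random setting.}
When $f$ is itself a GP, \citet{Bachoc2013} compares CV and ML under misspecification, and \citet{Bachoc2017} prove consistency of CV for the Ornstein--Uhlenbeck process. \citet{Naslidnyk2025} and \citet{KarvonenBachoc} show that scale estimation gives variances of the correct order for certain pairs of true and assumed kernels. These results require a model for $f$.

\paragraph{Deterministic setting.}
\citet{Karvonen2020} and \citet{Wang2021} study ML for fixed functions in Sobolev spaces. \citet{KarvonenOates2026} argue against the Gaussian kernel on grounds that include overconfidence. Coverage averaged over the domain goes back to \citet{Wahba1983}, and the version used here is the $\mu$-coverage of \citet{PionVazquez2025}. The idea of choosing GP parameters so that a smoothed leave-one-out coverage equals its nominal level is due to \citet{Acharki2023}. Our estimator is a scale-only variant of theirs, and our contribution is its analysis.

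\paragraph{Distribution-free setting.}
Conformal methods based on standardised residuals have marginal coverage, that is, coverage on average over data sets \citep{Vovk2018,PionVazquez2025}. For general algorithms, leave-one-out intervals need not have even marginal coverage \citep{Barber2021}, and full conformal intervals need not have coverage conditional on the data \citep{BianBarber2023}. The closest positive results are those of \citet{SteinbergerLeeb2023}, \citet{Amann2023} and \citet{LiangBarber2023}. They obtain conditional coverage when the predictor is stable under deletion of observations, using either a bounded response density or an additive change of the interval.

In interpolation the response has no conditional density, and the scale of the errors is unknown. Moreover, deleting one point can change the residual at another by an arbitrarily large factor. We make no stability assumption. Our proofs use only that a residual is stable under deletion of weakly correlated points whose residuals are \emph{smaller}.

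\section{Background}\label{sec:background}

\subsection{Gaussian process regression}

Let $k$ be a measurable positive semi-definite kernel on a measurable space $\Omega$. We assume that its reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|_k$, is separable. To include noisy data we allow a nugget $\lambda\ge0$. Interpolation is the case $\lambda=0$.

Given data $\D_N=(X_i,Y_i)_{i=1}^N$, put $K=(k(X_i,X_j))_{ij}+\lambda I$, $\mathbf k(x)=(k(x,X_i))_i$ and $\mathbf y=(Y_i)_i$. The posterior mean and covariance are
\[
 m_N(x)=\mathbf k(x)^\top K^{-1}\mathbf y,\qquad
 k_N(x,x')=k(x,x')-\mathbf k(x)^\top K^{-1}\mathbf k(x').
\]
We write $k_N(x)=k_N(x,x)+\lambda$ for the predictive variance. If $\lambda=0$, it has the standard characterisation
\begin{equation}\label{eq:variational}
 k_N(x)=\max\{g(x)^2:\ \|g\|_k\le1,\ g(X_1)=\dots=g(X_N)=0\},
\end{equation}
and a positive maximum is attained by $g=k_N(\cdot,x)/\sqrt{k_N(x)}$.

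\subsection{Kernel parameter estimation}

The subscript $\setminus i$ indicates that observation $i$ has been left out. With $Q=K^{-1}$, the standardised leave-one-out residuals are \citep{Dubrule1983}
\begin{equation}\label{eq:residuals}
 z_i=\frac{Y_i-m_{\setminus i}(X_i)}{\sqrt{k_{\setminus i}(X_i)}}=\frac{(Q\mathbf y)_i}{\sqrt{Q_{ii}}}.
\end{equation}
The CV and ML estimators of the scale are
\begin{equation}\label{eq:cvml}
 \scv^2=\frac1N\sum_{i=1}^N z_i^2,\qquad
 \sml^2=\frac{\mathbf y^\top Q\mathbf y}{N}=\frac1N\sum_{n=1}^N\frac{[Y_n-m_{n-1}(X_n)]^2}{k_{n-1}(X_n)}.
\end{equation}

\section{Setting}\label{sec:setting}

\subsection{Random designs and coverage}

The pairs $(X_i,Y_i)$ are independent with a common law $P$, whose first marginal is $\mu$. We assume that $K$ is almost surely invertible for every sample size. \emph{Nothing is assumed about the responses.} The main example is $Y_i=f(X_i)$ for an arbitrary measurable $f$.

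Let $(X,Y)\sim P$ be a new pair and let $Z=(Y-m_N(X))/\sqrt{k_N(X)}$. Write $s=\alpha\hat\sigma$ for the multiplier in~\eqref{eq:interval}. The \emph{coverage} and its leave-one-out estimate are
\[
 \cov_N(s)=\Prob(|Z|\le s\mid\D_N),\qquad \loo_N(s)=\frac1N\#\{i:|z_i|\le s\}.
\]
In the main example, $\cov_N(s)=\mu\{x:|f(x)-m_N(x)|\le s\sqrt{k_N(x)}\}$.

The function $\cov_N$ can jump over a prescribed level $q\in(0,1)$, so some tolerance is needed. Fix $\eps\in(0,1]$, let $U$ be uniform on $[-1,1]$, and put $\cov_N^\eps(s)=\E_U\,\cov_N(e^{\eps U}s)$. The \emph{calibration error} is
\[
 \Err(s)=|\cov_N^\eps(s)-q|\quad\text{for }s>0,\qquad \Err(0)=(q-\cov_N(0))_+ .
\]
An interval of zero width cannot be shortened, so it is not penalised for excess coverage. By monotonicity,
\begin{equation}\label{eq:meaning}
 \cov_N(e^{\eps}s)\ge q-\Err(s)\qquad\text{and, if }s>0,\qquad \cov_N(e^{-\eps}s)\le q+\Err(s).
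\end{equation}
A small error thus excludes both overconfidence and underconfidence, up to a factor $e^\eps$ in width.

\subsection{Quantile cross-validation}

Let $\psi(t)=\Prob(t\le e^{\eps U})$. This is $\frac12-\frac{\log t}{2\eps}$ truncated to $[0,1]$. The \emph{quantile cross-validation} (QCV) estimator is $\hat\sigma=\sq/\alpha$, where
\[
 \sq=\inf\Big\{s>0:\ \frac1N\sum_{i=1}^N\psi(|z_i|/s)\ge q\Big\}.
\]
The number $\sq$ lies within a factor $e^\eps$ of the $\lceil Nq\rceil$-th smallest $|z_i|$. It is computed from the same residuals as $\scv$.

\subsection{Posterior correlation}

Let $r_N(x,x')=k_N(x,x')/\sqrt{k_N(x)k_N(x')}$, and define
\[
 \rho_N^2=\E\iint r_N(x,x')^2\dd\mu(x)\dd\mu(x'),\qquad \delta_N=\rho_N+N^{-1/2}.
\]
We also use a counterpart that depends on the realised design:
\[
 \kappa_N=\frac1N+\iint|r_N(x,x')|\dd\mu(x)\dd\mu(x')+\frac1N\sum_{i=1}^N\int|r_{\setminus i}(X_i,x)|\dd\mu(x).
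\]
None of these quantities involves the responses. We show after Lemma~\ref{lem:frame} that $\E\kappa_N\le C\delta_N$ for an absolute constant $C$.

\section{Main results}\label{sec:main}

\subsection{Deterministic setting}

The first two theorems hold for every fixed function, and more generally for every law $P$.

\begin{theorem}[Calibration for every function]\label{thm:upper}
There is an absolute constant $C$ such that, for all $k$, $\lambda$, $P$, $N\ge1$, $q\in(0,1)$ and $\eps\in(0,1]$,
\[
 \big(\E\Err(\sq)^2\big)^{1/2}\le\frac{C}{\eps}\big(\rho_N+N^{-1/2}\big).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-upper}.\end{proof}

The function may be far smoother than the prior, discontinuous, or not even integrable. The posterior mean need not converge to it.

The second theorem treats all widths at once and has exponential tails. Put
\[
 \Gamma_\eps=\sup_{s\ge0}\ \max\big\{\loo_N(s)-\cov_N(e^\eps s),\ \cov_N(s)-\loo_N(e^\eps s)\big\}.
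\]

\begin{theorem}[Exponential inequality for leave-one-out residuals]\label{thm:dkw}
There are absolute constants $C,c>0$ such that, for all $k$, $\lambda$, $P$, $N\ge1$, $\eps,\gamma\in(0,1]$ and $\kappa>0$,
\[
 \Prob\big(\Gamma_\eps>\gamma\ \text{ and }\ \kappa_N\le\kappa\big)\le C\exp(-c\,\eps\gamma^5/\kappa).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-dkw}.\end{proof}

\subsection{Random setting}

Let $\E_\sigma$ denote expectation in the well-specified model. Here $f$ is a centred GP with kernel $\sigma^2k$, and $Y$ equals $f(X)$ plus independent $\mathcal N(0,\sigma^2\lambda)$ noise. Coverage is computed for the realised $f$. An \emph{estimator} is any measurable function $\hat s\ge0$ of $\D_N$.

\begin{theorem}[Lower bound for all scale estimators]\label{thm:lower}
There is $c_q>0$, depending only on $q$, such that for all $k$, $\lambda$, $\mu$, $N\ge1$, $\eps\in[0,1]$ and every estimator $\hat s$,
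\[
 \inf_{\sigma>0}\big(\E_\sigma\Err(\hat s)^2\big)^{1/2}\ge c_q\,\rho_N,\qquad
 \sup_{1\le\sigma\le2}\big(\E_\sigma\Err(\hat s)^2\big)^{1/2}\ge c_q\big(\rho_N+N^{-1/2}\big).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-lower}.\end{proof}

The first bound applies even to the Bayesian interval with known $\sigma$. Since the well-specified model is a mixture of laws $P$, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}[Minimax calibration error]\label{cor:minimax}
For every kernel, nugget, design distribution and sample size,
\[
 c_q^2\delta_N^2\le\inf_{\hat s}\sup_{1\le\sigma\le2}\E_\sigma\Err(\hat s)^2
 \le\inf_{\hat s}\sup_P\E\Err(\hat s)^2\le\sup_P\E\Err(\sq)^2\le\frac{C^2}{\eps^2}\delta_N^2 .
\]
Here $P$ ranges over all laws with first marginal $\mu$. If $\lambda=0$, it may be restricted to the laws of $(X,f(X))$.
\end{corollary}

In particular, if any scale estimator is asymptotically calibrated when the prior is correct, then QCV is asymptotically calibrated for all functions, uniformly and at least at the same rate.

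\subsection{Common kernels}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We give $H^\tau(\R^d)$ its Fourier norm and $H^\tau(\Omega)$ the restriction norm. A \emph{Sobolev kernel} of order $\tau>d/2$ is one whose RKHS is norm-equivalent to $H^\tau(\Omega)$. Mat\'ern kernels are examples.

\begin{theorem}[Posterior correlation of common kernels]\label{thm:kernels}
Let $N\ge2$, and let $\lambda=0$ except in~\textup{(c)}.
\begin{enumerate}
\item[(a)] If $k(x,x')=\min(x,x')$ on $(0,T]$ and $\mu$ has no atoms, then $\rho_N^2\le2/(N+2)$.
\item[(b)] If $k$ is a Sobolev kernel and $\mu$ has a density bounded above and away from zero on $\Omega$, then $\rho_N^2=O(N^{-1}\log N)$.
\item[(c)] If $\lambda>0$ and $k(x,x)\le1$ for all $x$, then $\rho_N^2\le1/(\lambda(N+1))$.
\item[(d)] Let $k$ be stationary on $\R^d$, with a spectral density bounded away from zero near the origin. Let $\mu$ have bounded density and bounded support. Then
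$N^{-1}\sum_{n<N}\rho_n^2=O(N^{1/d-1}\log N)$. If $d\ge2$, it follows that $\rho_N\to0$ along a set of integers of density one.
\item[(e)] If $k$ is a Gaussian kernel on $\R$, and $\mu$ has bounded support and no atoms, then $\rho_N^2=1-O(N^{-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-kernels}.\end{proof}

For the Brownian motion prior, QCV is therefore calibrated at the optimal rate $N^{-1/2}$, whatever the smoothness of $f$. The same holds for noisy regression with any bounded kernel and a fixed nugget. For the Gaussian kernel on the line, Theorem~\ref{thm:lower} and part~(e) rule out every scale estimator, even when $f$ is drawn from the prior. Part~(d) shows that this obstruction disappears at almost all sample sizes once $d\ge2$.

\section{Consequences for credible intervals}\label{sec:consequences}

The definition of $\Gamma_\eps$ gives
\begin{equation}\label{eq:qcv-gamma}
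 \cov_N(e^{2\eps}\sq)\ge q-\Gamma_\eps\qquad\text{and, if }\sq>0,\qquad \cov_N(e^{-2\eps}\sq)\le q+\Gamma_\eps .
\end{equation}
Markov's inequality for the empirical distribution of the $z_i^2$ also gives
\begin{equation}\label{eq:cv-gamma}
 \cov_N(\alpha\scv)\ge1-e^{2\eps}\alpha^{-2}-\Gamma_\eps .
\end{equation}
If $\rho_N\to0$, then $\Gamma_\eps\to0$ in probability by Theorem~\ref{thm:dkw}. So the ordinary CV estimator has asymptotic coverage at least $1-\alpha^{-2}$ for every function.

These inequalities are deterministic and apply equally to a kernel chosen from the data. The exponential tail in Theorem~\ref{thm:dkw} controls $\Gamma_\eps$ in that case too.

\begin{corollary}[Calibration after fitting the kernel]\label{cor:selection}
Let $\Omega$ and $\mu$ be as in Theorem~\ref{thm:kernels}\textup{(b)}, and let $\lambda=0$. Let $\Theta_N$ be finite sets of Sobolev kernels, with orders in a fixed interval $[\tau_0,\tau_1]\subset(d/2,\infty)$ and with uniformly bounded norm-equivalence constants. Suppose that
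\[
 \log|\Theta_N|=o\big(\sqrt{N/\log N}\,\big).
\]
Select a kernel from $\Theta_N$ by any measurable rule depending on $\D_N$. Then, for every $\eps\in(0,1]$, the selected kernel satisfies $\Gamma_\eps\to0$ in probability, uniformly over $P$ and over the rule.
\end{corollary}
\begin{proof}See Section~\ref{sec:proof-consequences}.\end{proof}

This covers Mat\'ern kernels whose smoothness and length-scales are fitted in a compact set, by ML or otherwise, and rounded to $N^{1/3}$ binary digits. No consistency or stability of the fitted parameters is required.

The ML estimator of the scale does not share the two-sided guarantee, whatever the kernel. The next proposition restates in terms of coverage the saturation found by \citet{Karvonen2020} and \citet{Naslidnyk2025}.

\begin{proposition}\label{prop:ml}
Let $\lambda=0$ and $Y=f(X)$, where $f$ belongs to the RKHS and is not $\mu$-almost everywhere zero. Then, along a set of integers of density one, $\cov_N(\alpha\sml)\to1$ in probability for every $\alpha>0$.
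\end{proposition}
\begin{proof}See Section~\ref{sec:proof-consequences}.\end{proof}

Ordinary CV can also be underconfident. Take the Brownian motion kernel, $\mu$ uniform on $[0,1]$ and $f(x)=x^2$. Between neighbouring design points at distance $\Delta$ we have $Z^2\le\Delta^3$, so $Z^2=O_\Prob(N^{-3})$. The rightmost residual alone contributes a term of order $N^{-2}$ to $\scv^2$, so the coverage tends to one. ICV removes this particular term. QCV limits the influence of all such terms without having to locate them.

\section{Conclusion and future work}\label{sec:conclusion}

On random designs, the best possible calibration error of a scale estimator is determined by the kernel and the design distribution, and it has the same order with and without misspecification. Cross-validation attains this order once the mean square of the residuals is replaced by a quantile.

The results concern coverage averaged over the domain, in exact arithmetic. They do not give coverage at a prescribed point, and a badly chosen kernel will give calibrated but wide intervals. Randomness of the design cannot simply be dropped, since $f$ can be altered freely away from a fixed design. Three questions remain open:
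\begin{itemize}
\item the optimal dependence on $\eps$ in Theorem~\ref{thm:upper} and on $\gamma$ in Theorem~\ref{thm:dkw};
\item whether exceptional sample sizes occur for the Gaussian kernel when $d\ge2$;
\item analogues for stratified and sequential designs.
\end{itemize}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:proof-deletion}--\ref{sec:proof-dkw}, the symbol $\lesssim$ hides only absolute constants.

\subsection{Explicit expressions for deleting a point}\label{sec:proof-deletion}

Consider a sample of size $n\ge2$ with $Q=K^{-1}$. Let $u_i$ be the $i$-th column of $Q^{1/2}$, normalised to unit length. Then $z_i=\langle u_i,Q^{1/2}\mathbf y\rangle$. The number
\[
 A_{ij}=\langle u_i,u_j\rangle=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}
\]
is, for $i\ne j$, minus the posterior correlation of observations $i$ and $j$ given the others. Put
\[
 S=\sum_iu_iu_i^\top,\qquad F=\|S\|_{\mathrm F}=\|A\|_{\mathrm F},\qquad R_j=\sum_iA_{ij}^2=u_j^\top Su_j,\qquad w_j=R_j/F,
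\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Then $1\le R_j\le F$, $\sum_jR_j=F^2$ and $\sum_jw_j=F$. For $n=N+2$,
\begin{equation}\label{eq:EF}
 \E F^2=n+n(n-1)\rho_N^2\le n^2\delta_N^2 .
\end{equation}

A superscript $l$ denotes a quantity computed after deleting observation $l$. The new inverse matrix has entries $Q_{ij}-Q_{il}Q_{lj}/Q_{ll}$. We may therefore take
\begin{equation}\label{eq:delete}
 u_i^l=\frac{u_i-A_{il}u_l}{\sqrt{1-A_{il}^2}},\qquad z_i^l=\frac{z_i-A_{il}z_l}{\sqrt{1-A_{il}^2}}\qquad(i\ne l).
\end{equation}

\begin{lemma}\label{lem:frame}
We have $|F^l-F|\le R_l$, and hence $F^l\le2F$. Moreover $\sum_{j\ne l}w_j^lw_l^j\le23F^2$, where the sum is over ordered pairs.
\end{lemma}

\begin{proof}
Let $\Pi=I-u_lu_l^\top$. By~\eqref{eq:delete},
\[
 S^l=\Pi S\Pi+B,\qquad B=\sum_{i\ne l}A_{il}^2\,u_i^l(u_i^l)^\top .
\]
Both terms are positive semi-definite and $\tr B\le R_l$. Hence $F^l\le F+R_l$. Since $|Su_l|^2\le FR_l$, we also have
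\[
 (F^l)^2\ge\|\Pi S\Pi\|_{\mathrm F}^2=F^2-2|Su_l|^2+R_l^2\ge(F-R_l)^2 .
\]

Next we show that, for each $l$,
\begin{equation}\label{eq:w}
 \sum_{j:\,j\ne l}(w_j^l-8w_j)_+\le7R_l .
\end{equation}
If $R_l\ge F/2$, the left side is at most $F^l\le3R_l$. Suppose that $R_l<F/2$, so that $F^l\ge F/2$. At most $2R_l$ indices $j$ have $A_{jl}^2>1/2$, and each contributes at most one. For the other indices, \eqref{eq:delete} gives $(u_j^l)^\top Su_j^l\le4R_j+4A_{jl}^2R_l$. Consequently
\[
 w_j^l\le8w_j+4A_{jl}^2+(u_j^l)^\top Bu_j^l/F^l .
\]
The last terms sum to at most $\tr(BS^l)/F^l\le\tr B\le R_l$. This proves~\eqref{eq:w}. Since $w_l^j\le1$ and $\sum_lw_l^j=F^j\le2F$, we conclude that
\[
 \sum_{j\ne l}w_j^lw_l^j\le8\sum_jw_jF^j+7\sum_lR_l\le23F^2 . \qedhere
\]
\end{proof}

The bound $F^l\le2F$ and~\eqref{eq:EF} give $\rho_{N-1}\lesssim\delta_N$. Therefore $\E\kappa_N\le N^{-1}+\rho_N+\rho_{N-1}\lesssim\delta_N$.

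\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

We first bound the effect of deleting a point whose residual is not far above the threshold. Let $L=2e^3$.

\begin{lemma}\label{lem:threshold}
Suppose that all $z_i$ and $z_i^l$ are non-zero. Let $s,s'>0$ satisfy $|z_l|\le L\max(s,s')$. Let $t=\log(s'/s)/(2\eps)$, and let $\bar t$ be $t$ truncated to $[-1,1]$. For $i\ne l$ put
\[
 d_i=\psi(|z_i^l|/s')-\psi(|z_i|/s),\qquad \Delta=\sum_{i\ne l}d_i .
\]
Then $\|d\|_2^2\le C_0R_l/\eps^2+2\bar t\Delta$ for an absolute constant $C_0$. If $|t|\ge1$, the same bound holds for $\|d\|_1$.
\end{lemma}

\begin{proof}
Write $[x]$ and $[\![x]\!]$ for the truncations of $x$ to $[0,1]$ and $[-1,2]$. For arbitrary real vectors $x,x'$ and $t\in\R$, let $d_i=[x_i'+t]-[x_i]$, $\theta_i=[\![x_i']\!]-[\![x_i]\!]$ and $\Delta=\sum_id_i$. We claim that
\begin{equation}\label{eq:clip}
 \|d\|_2^2\le4\|\theta\|_2^2+2\bar t\Delta ,
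\end{equation}
and that the same bound holds for $\|d\|_1$ if $|t|\ge1$. Replacing $(x,x',t)$ by $(1-x,1-x',-t)$, we may assume $t\ge0$.

If $t<1$, then $d_i$ is unchanged when $x_i$ and $x_i'$ are replaced by $[\![x_i]\!]$ and $[\![x_i']\!]$. Truncation is monotone and $1$-Lipschitz, so $d_i^2\le d_i(\theta_i+t)$. Summing gives $\|d\|_2^2\le\|\theta\|_2^2+2t\Delta$.

If $t\ge1$, then $d_i<0$ forces $x_i>0$ and $x_i'<\min(0,x_i-1)$, and hence $|\theta_i|\ge1$. Thus $\|d\|_2^2\le\|d\|_1=\Delta+2\sum_i(d_i)_-\le\Delta+2\|\theta\|_2^2$. Doubling the non-negative right side proves the claim.

Now let $\ell(y)=\frac12-\frac{\log|y|}{2\eps}$ and $s^*=\max(s,s')$. If $s\ge s'$, apply~\eqref{eq:clip} with $x_i=\ell(z_i/s^*)$ and $x_i'=\ell(z_i^l/s^*)$. If $s<s'$, exchange these two vectors and replace $t$ by $-t$. This changes the signs of $d$ and $\Delta$ and preserves $\bar t\Delta$.

It remains to bound $\theta$. The map $y\mapsto[\![\ell(y)]\!]$, with value $2$ at zero, has Lipschitz constant at most $e^3/(2\eps)$. Multiplying its argument by $b>0$ changes it by at most $\min\{3,|\log b|/(2\eps)\}$. By~\eqref{eq:delete},
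\[
 |\theta_i|\le\frac{e^3L|A_{il}|}{2\eps}+\min\Big\{3,\frac{-\log(1-A_{il}^2)}{4\eps}\Big\}\lesssim\frac{|A_{il}|}{\eps}.
\]
Hence $\|\theta\|_2^2\lesssim R_l/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Until Step~4, assume that all residuals in all subsamples are almost surely non-zero.

For a sample of size $N+1$ or $N+2$, let $p^\pm$ be $Nq\pm(F/\eps+1)$ truncated to $[0,N+1]$, where $F$ is computed from that sample. By continuity there are $s^\pm\in(0,\infty)$ such that the weights
\[
 a_j^\pm=\psi(|z_j|/s^\pm)\qquad\text{satisfy}\qquad\sum_ja_j^\pm=p^\pm .
\]
Each weight is monotone in $s^\pm$, so the weights do not depend on which solution is chosen. In particular they are equivariant under permutations of the sample.

\emph{Step 1: comparison with symmetric weights.}
Take a sample of size $N+1$. Let $\hat s_j$ be the value of $\sq$ computed without observation $j$, and let $b_j=\psi(|z_j|/\hat s_j)$. Then
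\[
 \sum_{i\ne j}\psi(|z_i^j|/\hat s_j)=Nq,\qquad \cov_N^\eps(\sq)=\E[b_{N+1}\mid\D_N].
\]
We claim that
\begin{equation}\label{eq:sandwich}
 a_j^--C_0w_j/\eps\le b_j\le a_j^++C_0w_j/\eps .
\end{equation}

Suppose that $b_j>a_j^+$. Then $\hat s_j>s^+$ and $|z_j|\le e\hat s_j$. Also $a_j^+<1$, so $p^+=Nq+F/\eps+1$. Apply Lemma~\ref{lem:threshold} with $l=j$, $s=s^+$ and $s'=\hat s_j$. Here $t>0$ and $\Delta=Nq-p^++a_j^+\le-F/\eps$. Hence $0\le C_0R_j/\eps^2-2\bar tF/\eps$. Since $b_j-a_j^+\le\bar t$, the upper bound in~\eqref{eq:sandwich} follows.

If $b_j<a_j^-$, then $\hat s_j<s^-$, $|z_j|\le es^-$ and $p^-=Nq-F/\eps-1$. The lemma applies with $s=s^-$, $s'=\hat s_j$, $t<0$ and $\Delta\ge F/\eps$. It gives the lower bound in the same way.

\emph{Step 2: a bound on products.}
Take a sample of size $n=N+2$. Fix one of the signs $\pm$ and omit it from the notation. Let $s_l$ be the threshold of the sample without $l$, and put $D_{jl}=a_j^l-a_j$. We show that
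\begin{equation}\label{eq:pairs}
 \sum_{j\ne l}|D_{jl}D_{lj}|\lesssim F^2/\eps^2 .
\end{equation}
Lemma~\ref{lem:frame} gives $|p^l-p|\le R_l/\eps$, so $|\sum_jD_{jl}|\le2R_l/\eps$. Call $l$ \emph{low} if $|z_l|\le L\max(s,s_l)$. For low $l$, Lemma~\ref{lem:threshold} gives
\begin{equation}\label{eq:low}
 \sum_jD_{jl}^2\lesssim R_l/\eps^2,\qquad\text{and}\qquad\sum_j|D_{jl}|\lesssim R_l/\eps^2\quad\text{if }s_l\ge e^2s .
\end{equation}

By symmetry it is enough to sum over pairs with $|z_l|\le|z_j|$ and $D_{jl}\ne0$. At most $4F^2$ pairs have $|A_{jl}|>1/2$, and each contributes at most one. For the other pairs, $|z_j^l|\ge|z_j|/2$ by~\eqref{eq:delete}. One of $a_j$ and $a_j^l$ is positive, so
\[
 |z_l|\le|z_j|\le2e\max(s,s_l).
\]
Thus $l$ is low. If $j$ is low too, use $2|D_{jl}D_{lj}|\le D_{jl}^2+D_{lj}^2$ and the first bound in~\eqref{eq:low}. If $j$ is not low, then $|z_j|>2e^3s$, and the last display forces $s_l>e^2s$. In that case use $|D_{jl}D_{lj}|\le|D_{jl}|$ and the second bound in~\eqref{eq:low}. Since $\sum_lR_l=F^2$, this proves~\eqref{eq:pairs}.

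\emph{Step 3: second moments.}
Let $(g_j)$ be any bounded equivariant statistic of samples of size $N+1$. Introducing two independent test points and using exchangeability gives
\begin{equation}\label{eq:twotest}
 \E\big(\E[g_{N+1}\mid\D_N]\big)^2=\frac1{n(n-1)}\,\E\sum_{j\ne l}g_j^lg_l^j,\qquad n=N+2 .
\end{equation}
For $g=w$, Lemma~\ref{lem:frame} and~\eqref{eq:EF} bound this by a constant times $\delta_N^2$.

Now let $g_j$ be $a_j$ minus the average weight in its sample. Then $\sum_jg_j=0$ and $\sum_jg_j^l=0$ for every $l$. It follows that
\[
 \sum_{j\ne l}g_j^lg_l^j=\sum_{j\ne l}(g_j^l-g_j)(g_l^j-g_l)+\sum_jg_j^2 .
\]
(A similar cancellation underlies the second-moment bound of \citealp{FeldmanVondrak2018}.) We have $g_j^l-g_j=D_{jl}-c_l$, where $c_l=p^l/(n-1)-p/n$ satisfies $|c_l|\le\min\{1,2R_l/(\eps(n-1))\}$. By~\eqref{eq:pairs}, the right side is at most
\[
 \sum_{j\ne l}|D_{jl}D_{lj}|+3(n-1)\sum_l|c_l|+n\lesssim F^2/\eps^2 .
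\]
So for these statistics $g=g^\pm$, the quantity~\eqref{eq:twotest} is at most a constant times $\delta_N^2/\eps^2$.

Finally, \eqref{eq:sandwich} gives
\[
 \Err(\sq)\le\sum_\pm\big|\E[g_{N+1}^\pm\mid\D_N]\big|+\E\Big[\frac{F/\eps+2}{N+1}+\frac{C_0w_{N+1}}{\eps}\ \Big|\ \D_N\Big],
\]
where $F$ refers to the sample of size $N+1$. By Lemma~\ref{lem:frame} and~\eqref{eq:EF}, this $F$ has $L^2$ norm at most $2n\delta_N$. Every term on the right therefore has $L^2$ norm $\lesssim\delta_N/\eps$.

\emph{Step 4: zero residuals.}
We check that $\sq$ is a continuous function of $z\in\R^N$. It is positively homogeneous and non-decreasing in each $|z_i|$, so it is continuous wherever no coordinate vanishes. If fewer than $Nq$ coordinates vanish, it is positive and is unchanged when those coordinates are replaced by sufficiently small numbers. The same two properties then give continuity. If at least $Nq$ coordinates vanish, then $\sq(z)=0$ and $\sq(z')\le e^\eps\|z'-z\|_\infty$.

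For general $P$, add independent $\mathcal N(0,\eta^2)$ noise to all responses, including the test response, and keep $k$ and $\lambda$ fixed. Each residual is a non-zero linear form in the responses, so Steps 1--3 apply with the same $\delta_N$. Let $\eta\to0$. Where $\sq>0$, the perturbed smoothed coverage converges to $\cov_N^\eps(\sq)$ by dominated convergence. Where $\sq=0$, its upper limit is at most $\cov_N(0)$. In both cases $\Err(\sq)$ is at most the lower limit of the perturbed errors. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dkw}}\label{sec:proof-dkw}

We pool the training points with test points and reveal which are which in an adaptive order. The device is in the spirit of the algorithm of \citet{KleitmanWinston1982} and of the sequential arguments of \citet{BarberCandes2015}. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{Massart1990}: the empirical distribution function of $m$ independent copies of a random variable is further than $x$ from the true one, in the supremum norm, with probability at most $2e^{-2mx^2}$.

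\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
Let $\eta=\eps/10$ and $1\le m\le N$. Draw $N+m$ independent observations. Independently choose a uniformly random $m$-subset $J$ of them as test points, and use its complement as the training sample. Below, $z_i$, $r_N$ and $r_{\setminus i}$ refer to this training sample. For $j\in J$, let $z_j=(Y_j-m_N(X_j))/\sqrt{k_N(X_j)}$. Let $\cov_J$ be the empirical distribution function of $(|z_j|)_{j\in J}$.

Call $J$ \emph{separated} if $\sum_{l\in J\setminus\{j\}}|r_N(X_j,X_l)|\le\eta$ for every $j\in J$. Call a training point $i$ \emph{exposed} if $\sum_{j\in J}|r_{\setminus i}(X_i,X_j)|>\eta$. All other points, including the test points, are unexposed. Let $\beta$ be the fraction of training points that are exposed.

\emph{Step 1: the scan.}
Start with the pooled sample and repeat the following operation $N+m$ times. Compute the leave-one-out residuals $\tilde z$ of the current sample. Among the points not yet scanned, scan the one with the largest $|\tilde z_p|$, breaking ties by index. If it belongs to $J$, delete it from the current sample. Otherwise keep it.

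Given the pooled sample, the set of steps at which a deletion occurs determines the whole run, and hence determines $J$. The map from $J$ to this set of steps is thus a bijection between $m$-subsets. So the set of steps is uniformly distributed.

Let $V(t)$ and $W(t)$ be the fractions of training and test points scanned in the first $t$ steps. It follows that $D=\max_t|V(t)-W(t)|$ has the law of the Kolmogorov--Smirnov distance between two independent uniform samples of sizes $N$ and $m$. Two applications of the DKW inequality give
\begin{equation}\label{eq:ks}
 \Prob(D>\gamma/2)\le4e^{-m\gamma^2/8}.
\end{equation}

\emph{Step 2: the scan almost sorts the $|z_p|$.}
Suppose that $J$ is separated. Consider any step, and let $M$ be the largest $|\tilde z_p|$ among unscanned points. We claim that
\begin{equation}\label{eq:scan}
 |z_p-\tilde z_p|\le2\eta M\qquad\text{for every unscanned, unexposed }p .
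\end{equation}

Let $J'$ be the set of test points still present. All of them are unscanned. If $J'$ is empty, then $\tilde z_p=z_p$. Otherwise let $\mathbf z=(z_j)_{j\in J'}$, and let $\mathbf r$ be the matrix on $J'$ with unit diagonal and off-diagonal entries $r_N(X_j,X_l)$. By separation, its eigenvalues are at least $1-\eta$.

By block inversion, the quadratic form $\mathbf y^\top K^{-1}\mathbf y$ of the current sample equals that of the training sample plus $\mathbf z^\top\mathbf r^{-1}\mathbf z$. By~\eqref{eq:residuals}, $\tilde z_p$ is half the first derivative of this form with respect to $Y_p$, divided by the square root of half the second derivative. Put $\mathbf b=\mathbf r^{-1}\mathbf z$. For $j\in J'$ we obtain
\[
 b_j=\tilde z_j\sqrt{(\mathbf r^{-1})_{jj}},\qquad 1\le\sqrt{(\mathbf r^{-1})_{jj}}\le(1-\eta)^{-1/2}\le1+0.6\eta .
\]
Hence $\|\mathbf b\|_\infty\le1.06M$. Since $\mathbf z=\mathbf r\mathbf b$, we get $|z_j-\tilde z_j|\le1.06\eta M+0.6\eta M\le2\eta M$.

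For a training point $i$, put $c_j=r_{\setminus i}(X_i,X_j)$ and $a_j=c_j/(1-c_j^2)^{1/2}$ for $j\in J'$. Gaussian conditioning on observation $i$ shows that $z_j+a_jz_i$ does not depend on $Y_i$. Differentiating the quadratic form therefore gives
\[
 \tilde z_i=\frac{z_i-\mathbf a^\top\mathbf b}{\sqrt{1+\mathbf a^\top\mathbf r^{-1}\mathbf a}} .
\]
If $i$ is unexposed, then $\|\mathbf a\|_1\le1.01\eta$. If it is also unscanned, then $|\tilde z_i|\le M$, and
\[
 |z_i-\tilde z_i|\le\|\mathbf a\|_1\|\mathbf b\|_\infty+\frac{M\|\mathbf a\|_1^2}{2(1-\eta)}\le2\eta M .
\]
This proves~\eqref{eq:scan}.

Let $p$ and $p'$ be unexposed, with $p$ scanned before $p'$. Applying~\eqref{eq:scan} at the step when $p$ is scanned gives
\begin{equation}\label{eq:sorted}
 |z_{p'}|\le(1+2\eta)M\le\frac{1+2\eta}{1-2\eta}|z_p|\le e^\eps|z_p| .
\end{equation}

\emph{Step 3: distribution functions.}
Keep $J$ separated and fix $s\ge0$. Let $t$ be the last step at which an unexposed point with $|z_p|>e^\eps s$ is scanned, with $t=0$ if there is none. By~\eqref{eq:sorted}, every unexposed point scanned by step $t$ has $|z_p|>s$. Therefore
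\begin{gather*}
 1-\cov_J(e^\eps s)\le W(t)\le1-\cov_J(s),\\
 1-\loo_N(e^\eps s)-\beta\le V(t)\le1-\loo_N(s)+\beta .
\end{gather*}
It follows that $\Gamma_\eps\le D+\beta+\|\cov_J-\cov_N\|_\infty$.

Call $J$ \emph{admissible} if it is separated, $\beta\le\gamma/4$ and $\|\cov_J-\cov_N\|_\infty\le\gamma/4$. By~\eqref{eq:ks},
\begin{equation}\label{eq:admissible}
 \Prob(\Gamma_\eps>\gamma\text{ and }J\text{ is admissible})\le4e^{-m\gamma^2/8}.
\end{equation}

\emph{Step 4: admissible test sets are not too rare.}
Let $\vartheta=c_0\gamma^3$. Since $\vartheta\log(2e/\vartheta)\lesssim\vartheta^{2/3}$, we can fix an absolute constant $c_0\le1/8$ such that $\vartheta\log(2e/\vartheta)\le\gamma^2/16$. Put
\[
 m=\lfloor\vartheta\eta/(16\kappa)\rfloor,\qquad m'=\lfloor\vartheta m\rfloor .
\]
We may assume that $\kappa\ge1/N$, as otherwise the event in the theorem is empty. Then $m\le N$. We may also assume that $m\gamma^2\ge100$, as otherwise $\eps\gamma^5/\kappa\lesssim1$ and the bound is trivial.

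Fix a training sample with $\kappa_N\le\kappa$, and draw $m+m'\le2m$ test points. Each of the following events has probability at least $3/4$.
\begin{itemize}
\item At most $m'$ test points violate the inequality in the definition of separation. Indeed, their expected number is at most $4m^2\kappa/\eta\le\vartheta m/4$.
\item The exposed fraction is at most $\gamma/4$. Indeed, its expectation is at most $2m\kappa/\eta\le\vartheta/8$.
\item The empirical distribution function of the test values is within $\gamma/8$ of $\cov_N$. This follows from the DKW inequality.
\end{itemize}
When all three occur, discard $m'$ test points, including all violators. This exposes no further points and moves the empirical distribution function by at most $\vartheta\le\gamma/8$. The remaining set is admissible. So, with probability at least $1/4$, some $m$-subset is admissible. All these subsets have the same law, and hence
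\[
 \Prob(J\text{ is admissible}\mid\D_N)\ge\frac14\binom{m+m'}{m'}^{-1}\ge\frac14e^{-m\vartheta\log(2e/\vartheta)}\ge\frac14e^{-m\gamma^2/16}.
\]
Together with~\eqref{eq:admissible}, this gives $\Prob(\Gamma_\eps>\gamma,\ \kappa_N\le\kappa)\le16e^{-m\gamma^2/16}$. Finally, $m\gamma^2\ge c_0\eps\gamma^5/(160\kappa)-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

\begin{proof}
Expanding $f$ in an orthonormal basis of the RKHS gives a jointly measurable version of it. In this proof, $c$ denotes positive constants that depend only on $q$.

Let $\xi$ be standard normal with density $\phi$. For $v\ge0$ put $H_v(y)=\Prob(|y|\le ve^{\eps U})$ and $\Psi(v)=\E H_v(\xi)$. The function $H_v$ is even. Its second normalised Hermite coefficient is
\[
 2^{-1/2}\,\E[H_v(\xi)(\xi^2-1)]=-\sqrt2\,\E[ve^{\eps U}\phi(ve^{\eps U})]=-2^{-1/2}\,v\Psi'(v).
\]
Define $v_\pm$ by $\Prob(|\xi|\le ev_-)=q/2$ and $\Prob(|\xi|\le v_+/e)=(1+q)/2$. Uniformly in $\eps\in[0,1]$,
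\begin{equation}\label{eq:Psi}
 |\Psi(v)-q|\ge c\quad\text{for }v\notin[v_-,v_+],\qquad v\Psi'(v)\ge c\quad\text{for }v\in[v_-,v_+].
\end{equation}

Put $T=\cov_N^\eps(\hat s)$ and $v=\hat s/\sigma$. Since $\cov_N(0)=0$ almost surely, $\Err(\hat s)=|T-q|$. Given $\D_N$ and two new inputs $x,x'$, the two standardised errors divided by $\sigma$ are jointly standard normal with correlation $r_N(x,x')$. Hence $\E_\sigma[T\mid\D_N]=\Psi(v)$. In the Hermite expansion of the covariance of their images under $H_v$, only even powers of $r_N$ occur, with non-negative coefficients. Keeping the second power gives
\[
 \E_\sigma[(T-q)^2\mid\D_N]\ge(\Psi(v)-q)^2+\tfrac12\big(v\Psi'(v)\big)^2\iint r_N^2\dd\mu\dd\mu .
\]
By~\eqref{eq:Psi} and $|r_N|\le1$, the right side is at least $c\iint r_N^2\dd\mu\dd\mu$. Taking expectations proves the first bound.

Let $\Psi(v_0)=q$. By~\eqref{eq:Psi}, $|\Psi(v)-q|\ge c\min\{1,|\log(v/v_0)|\}$. Compare $\sigma=1$ and $\sigma=e^t\le2$, where $t=1/(2\sqrt N)$. The Kullback--Leibler divergence between the two laws of $\D_N$ is $N(e^{2t}-1-2t)/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two events $\{|\log(\hat s/(\sigma v_0))|<t/2\}$ are disjoint, so one of them has probability at most $3/4$ under its own $\sigma$. For that $\sigma$ we get $\E_\sigma(T-q)^2\ge c/N$. Combining this with the first bound proves the second.
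\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernels}}\label{sec:proof-kernels}

\begin{proof}[Proof of (a)]
By the Markov property, $r_N(x,x')=0$ whenever a design point lies between $x$ and $x'$. Two specified points among $N+2$ are neighbours with probability $2/(N+2)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $h=\sup_{x\in\Omega}\min_i|x-X_i|$ and $\tau\in[\tau_0,\tau_1]\subset(d/2,\infty)$. We prove that, for every design and every $x$ outside it,
\begin{equation}\label{eq:sobolev}
 \int_\Omega r_N(x,x')^2\dd x'\lesssim h^d .
\end{equation}
The constant depends only on $\Omega$, $\tau_0$, $\tau_1$ and the norm-equivalence constants. Since $|r_N|\le1$, we may assume that $h$ is small.

We use two known results. The first is the sampling inequality: if $h$ is small and $g$ vanishes on the design, then $\|g\|_{L^2(\Omega)}\lesssim h^{\tau_0}\|g\|_{H^{\tau_0}(\Omega)}$ \citep[Theorem~4.1]{Arcangeli2007}. The second is that a single extension operator is bounded from $H^t(\Omega)$ to $H^t(\R^d)$ for every integer $t\ge0$ \citep[Chapter~VI]{Stein1970}. By interpolation, it is bounded uniformly for $0\le t\le\tau_1$.

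Let $g=k_N(\cdot,x)/\sqrt{k_N(x)}$, let $G$ be its extension, and write $\|\cdot\|_t$ for the norm of $H^t(\R^d)$. Then $\|G\|_\tau\lesssim1$ and
\[
 \|G\|_0\lesssim h^{\tau_0}\|G\|_{\tau_0}\le h^{\tau_0}\|G\|_0^{1-\tau_0/\tau}\|G\|_\tau^{\tau_0/\tau}.
\]
Hence $\|G\|_0\lesssim h^\tau$. Fix $\chi\in C_c^\infty(\R^d)$ with $\chi(0)=1$, and put $\chi_h=\chi(\cdot/h)$. The function $\chi_h(\cdot-x')G$ vanishes on the design and equals $g(x')$ at $x'$. By~\eqref{eq:variational},
\[
 r_N(x,x')^2=g(x')^2/k_N(x')\lesssim\|\chi_h(\cdot-x')G\|_\tau^2 .
\]
Integrate over $x'\in\R^d$ and apply Plancherel's theorem in $x'$. The integral of the right side is a constant times
\begin{align*}
 \iint(1+|\omega+\omega'|^2)^\tau|\widehat G(\omega)|^2|\widehat{\chi_h}(\omega')|^2\dd\omega\dd\omega'
 &\lesssim\|G\|_\tau^2\|\chi_h\|_0^2+\|G\|_0^2\|\chi_h\|_\tau^2\\
 &\lesssim h^d+h^{2\tau}h^{d-2\tau}.
\end{align*}
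This proves~\eqref{eq:sobolev}.

For $t\le\operatorname{diam}\Omega$, cover $\Omega$ by $O(t^{-d})$ balls of radius $t/2$ centred in $\Omega$. Each has $\mu$-measure at least $ct^d$. Therefore
\begin{equation}\label{eq:fill}
 \Prob(h>t)\le Ct^{-d}e^{-cNt^d},
\end{equation}
with constants depending on $\Omega$ and $\mu$. Thus $\rho_N^2=O(\E h^d)=O(N^{-1}\log N)$.
\end{proof}

\begin{proof}[Proof of (c)]
Take a sample of size $N+2$. Since $Q\preceq\lambda^{-1}I$, we have $\sum_iQ_{ij}^2\le Q_{jj}/\lambda$. Also $Q_{ii}\ge1/K_{ii}\ge1/(1+\lambda)$. Hence $R_j\le1+1/\lambda$, and $(N+1)\rho_N^2=\E R_j-1\le1/\lambda$.
\end{proof}

\begin{proof}[Proof of (d)]
The update $k_{n+1}(x)=k_n(x)\big(1-r_n(x,X_{n+1})^2\big)$ gives
\begin{equation}\label{eq:telescope}
 \sum_{n<N}\rho_n^2\le\E\int\log\frac{k(x,x)}{k_N(x)}\dd\mu(x).
\end{equation}
We bound the integral for an arbitrary design. After rescaling, $\mu$ is supported in $V=[-1,1]^d$, and the spectral density is bounded away from zero on $[-b,b]^d$ for some $b\in(0,1]$.

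Let $m=\lfloor N^{1/d}\rfloor$. Since $(m+1)^d>N$, there is a polynomial $p$ of degree at most $m$ in each variable that vanishes on the design and has $\sup_V|p|=1$. The Remez inequality of \citet{BrudnyiGanzburg1973} states that $\sup_V|p|\le(4d|V|/|E|)^{\deg p}\sup_E|p|$ for every $E\subset V$ of positive Lebesgue measure. Hence
\[
 |\{x\in V:|p(x)|\le e^{-t}\}|\le4d|V|e^{-t/(dm)},\qquad\text{and so}\qquad\int\log(1/|p|)\dd\mu=O(m).
\]

Put $B=(m+1)/b$ and
\[
 g(x)=p(x)\prod_{l=1}^d\Big(\frac{\sin(x_l/B)}{x_l/B}\Big)^{m+1}.
\]
Chebyshev's bound on polynomial growth, applied in each variable, gives $|p(x)|\le\prod_l\max(1,2|x_l|)^m$. Thus $|g(x)|\le\prod_l(2B)^m\min(1,B/|x_l|)$. The Fourier transform of $g$ is supported in $[-b,b]^d$, so
\[
 \|g\|_k=O(\|g\|_{L^2})\le e^{O(m\log(m+1))}.
\]
On $V$ we have $|g|\ge|p|(\sin1)^{d(m+1)}$. By~\eqref{eq:variational}, $k_N(x)\ge g(x)^2/\|g\|_k^2$. The integral in~\eqref{eq:telescope} is therefore $O(m\log(m+1))=O(N^{1/d}\log N)$. The last assertion holds because a non-negative sequence whose Ces\`aro means tend to zero tends to zero along a set of density one.
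\end{proof}

\begin{proof}[Proof of (e)]
After rescaling, $k(x,x')=e^{-x^2/2}e^{xx'}e^{-x'^2/2}$ and $\mu$ is supported in $[-a,a]$. The outer factors do not affect $r_N$, so we use the kernel $e^{xx'}$ instead. Its RKHS consists of the entire functions that are real on $\R$ and have finite norm
\[
 \|g\|_k^2=\frac1\pi\int_{\mathbb C}|g(\zeta)|^2e^{-|\zeta|^2}\dd\zeta ,
\]
where the integral is with respect to area. They satisfy $|g(\zeta)|\le\|g\|_ke^{|\zeta|^2/2}$.

Let $R=\sqrt N\ge20a$, and let $x,x'\in[-a,a]$ be distinct points outside the design. Apply~\eqref{eq:variational} to the design enlarged by $x$. This gives $g$ with $\|g\|_k\le1$ that vanishes at $X_1,\dots,X_N,x$ and has $g(x')^2=k_N(x')(1-r_N(x,x')^2)$. Put $\tilde g(\zeta)=g(\zeta)/(\zeta-x)$.

For $|\zeta|>R/5$ we have $|\tilde g(\zeta)|\le|g(\zeta)|/(0.15R)$. For $|\zeta|\le R/5$, apply the maximum principle to $\tilde g(\zeta)/\prod_i(\zeta-X_i)$ on the disc of radius $R$. This gives
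\[
 |\tilde g(\zeta)|\le\Big(\frac{0.25R}{0.95R}\Big)^N\frac{e^{N/2}}{0.95R}\le\frac1{0.95R}.
\]
Hence $\|\tilde g\|_k^2\le(0.15^{-2}+0.95^{-2})/N\le46/N$. Since $\tilde g$ vanishes on the design, \eqref{eq:variational} gives $\tilde g(x')^2\le46k_N(x')/N$. Therefore $1-r_N(x,x')^2\le46(x-x')^2/N$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:consequences}}\label{sec:proof-consequences}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
Split the design into two halves, and let $h_*$ be the larger of their fill distances. Every leave-one-out design contains one of the halves. By~\eqref{eq:sobolev} and the Cauchy--Schwarz inequality, $\kappa_N\le N^{-1}+O(h_*^{d/2})$ simultaneously for all kernels in $\Theta_N$. By~\eqref{eq:fill}, there is a constant $C_1$ such that this is at most $C_1\sqrt{N^{-1}\log N}$ with probability tending to one. Theorem~\ref{thm:dkw} and a union bound give
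\[
 \Prob\Big(\max_{\Theta_N}\Gamma_\eps>\gamma\Big)\le o(1)+C|\Theta_N|\exp\Big(-\frac{c\,\eps\gamma^5}{C_1}\sqrt{\frac{N}{\log N}}\Big)\longrightarrow0 .
\]
The bound does not depend on the responses or on the selection rule.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ml}]
Let $Z_n=(f(X_{n+1})-m_n(X_{n+1}))/\sqrt{k_n(X_{n+1})}$. By~\eqref{eq:cvml},
\[
 N\sml^2=\sum_{n<N}Z_n^2=\|m_N\|_k^2\le\|f\|_k^2 .
\]
Thus $\sum_n\E Z_n^2<\infty$. By Kronecker's lemma the Ces\`aro means of $n\E Z_n^2$ tend to zero, so $N\E Z_N^2\to0$ along a set of density one. Almost surely some $f(X_i)$ is non-zero, so $N\sml^2$ increases to a positive limit. Along that set,
\[
 1-\E\,\cov_N(\alpha\sml)=\Prob\big(NZ_N^2>\alpha^2N\sml^2\big)\to0 . \qedhere
\]
\end{proof}

\end{document}
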